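# Effect of competing fee floors on Bitcoin fees and confirmation times with unlimited block size

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bitcoin miner can refuse a low-fee transaction even when its block has room, and Kasahara and Kawahara conjectured from measurements that some miners do. We ask whether such exclusion survives competition. Miners with fixed hash shares post minimum fees, and users trade the fee against the confirmation time. We derive the exact stability condition of the resulting batch-service priority queue. For unlimited block size, we then prove a dichotomy covering all mixed Nash equilibria among the miners. If every user loses at least $c_->0$ per block interval of delay, every fee is at least the smaller of $c_-$ and the monopoly fee, however many miners compete. The monopoly fee itself is an equilibrium once all miners are small. If instead delay costs have a continuous positive density on an interval $[0,c_+]$, exclusion occurs in every equilibrium, but the mean fee tends to zero when the largest of the $n$ shares is $o(1/\log n)$.

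## 1. Introduction

Bitcoin records payments in blocks, which are produced by miners at random times. The sender of a transaction attaches a fee, and the miner who includes the transaction collects it. The protocol limits the size of a block but does not oblige a miner to fill it. A low-fee transaction can therefore wait for two reasons: higher fees crowd it out, or miners decline it.

Kasahara and Kawahara [1] analyzed the first reason with a batch-service priority queue. In their data, blocks were about 30% full, and their model predicted a mean confirmation time of 647 s for low-fee transactions. The measured value was 3,744 s. They conjectured that some miners exclude such transactions on purpose.

This conjecture bears on the purpose of enlarging blocks. Larger blocks remove congestion, and it is commonly argued that fees then disappear, because a competing miner takes any fee it is offered. But a miner who rejects low fees makes them slower, which leads impatient users to pay more. It is not clear which of these forces prevails.

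In this paper, we answer this question for miners with fixed hash shares who each post a *floor*, the lowest fee they accept. The miners play once and cannot make agreements or punish each other. Users' delay costs have a continuous density on $[c_-,c_+]$, which is positive except possibly at a lower endpoint $c_->0$. With unlimited block size, the outcome depends on $c_-$.

- If $c_->0$, competition never removes fees. In every equilibrium, each user pays at least the smaller of $c_-$ and the monopoly fee. Splitting the hash power among more miners makes the monopoly fee easier to sustain.
- If $c_-=0$, some transactions are deliberately excluded in every equilibrium. However, if the largest of the $n$ shares is $o(1/\log n)$, the mean fee tends to zero and the mean confirmation time tends to one block interval, in every equilibrium.

The second statement is the main result. It holds however small the density of patient users is. Thus a thin stream of micro payments that can afford to wait is enough, in the limit, to eliminate the fees of all other users. We do not determine the rate of convergence.

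Section 2 reviews related work, and Section 3 describes the model. Section 4 analyzes the queue for given floors, and Section 5 presents the results on equilibria. Section 6 gives numerical examples, and Section 7 concludes. The proofs are in the appendices.

## 2. Related Work

Queueing models of confirmation with given fees are studied in [1, 2, 3]. Huberman, Leshno and Moallemi [4] let users with linear delay costs choose their fees, and Seo and Kim [5] extend this to general block-generation times. We adopt their description of users. In these two models, fees arise from congestion. It is also shown in [4] that a large miner cannot profit from influencing fees when small miners enter freely. We hold hash shares fixed, so that argument does not apply here.

Kroll, Davey and Felten [6] and Houy [7] argue that fees collapse when block space is not scarce. Rizun [8] obtains positive fees from the risk that a large block is orphaned. In our model, including a transaction costs nothing. Minimum fees under unlimited capacity have also been discussed informally, for example by Stolfi [9].

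The closest work concerns the market power of miners. Lehar and Parlour [10] document unused capacity and explain it by strategic capacity management. Malik et al. [11] show that large miners can undo an increase in capacity by filling blocks partially. Both explanations draw on tacit collusion. Nisan [12] studies miners who maximize the revenue of one block. Levy, Weinberg and Zhou [13] study miners who price their shares of a limited supply of block space against a demand curve. In our game, supply is unlimited and a miner's only influence is on delay. To our knowledge, the equilibria of this game have not been analyzed before.

The monopoly equilibrium below is an analogue of Diamond's paradox in consumer search [14], where the distribution of search costs near zero is also known to matter [15]. There, a buyer pays the price of one seller. Here, a user offers the same fee to all miners, and a miner with a low floor collects high fees as well.

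## 3. Summary of the Model

### 3.1. Miners

There are $n\ge2$ miners with hash shares $\alpha_i>0$ summing to one. Write $\alpha=\max_i\alpha_i$. Miner $i$ finds blocks according to an independent Poisson process of rate $\alpha_i$, so the unit of time is the mean block interval.

Fees lie in $[0,v]$, where $v>0$ is the most that users will pay. Demand is otherwise inelastic, so $v$ is the *monopoly fee*. Miner $i$ commits to a public floor $\theta_i\in[0,v]$. Its block takes the pending transactions with fee at least $\theta_i$, in decreasing order of fee, up to the block size $b$. Ties are broken by arrival order. The share of hash power that accepts a fee $f$ is
$$A(f)=\sum_i\alpha_i\mathbf 1\{\theta_i\le f\}.$$

### 3.2. Users

Transactions arrive according to a Poisson process of rate $\lambda$. A user knows the floors but not the current queue, and chooses a fee once. A user with delay cost $c$ minimizes $f+c\,E[T(f)]$, where $T(f)$ is the stationary confirmation time for fee $f$.

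Delay costs are i.i.d. with distribution function $F$ and density $\varphi$, and $\bar F=1-F$. We assume throughout that:

- $\varphi$ is continuous on $[c_-,c_+]$ and zero outside, where $0\le c_-<c_+<\infty$;
- $\varphi>0$ on $(c_-,c_+]$, and $\varphi(0)>0$ if $c_-=0$.

## 4. Priority Queueing Analysis with Floors

We first fix the floors and let fees be i.i.d. with a distribution $\psi$ on $[\min_i\theta_i,v]$.

**Theorem 1.**

(a) *The queue is positive recurrent if and only if*
$$\rho:=\lambda\int\frac{\psi(\mathrm df)}{A(f)}<b. \tag{1}$$

(b) *Under (1), a transaction with fee $f\ge\min_i\theta_i$ is confirmed by miner $i$ with probability $\alpha_i\mathbf 1\{\theta_i\le f\}/A(f)$.*

(c) *For $b>\lambda/\min_i\alpha_i$ and $f\ge\min_i\theta_i$,*
$$\frac1{A(f)}\le E[T(f)]\le\frac1{A(f)}+\varepsilon_b,$$
*where $\varepsilon_b\to0$ as $b\to\infty$, and $\varepsilon_b$ does not depend on the floors, $\psi$ or $f$.*

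*Proof.* See Appendix A.1. ∎

**Remark:** By (1), a transaction accepted by a share $A$ of the hash power uses as much capacity as $1/A$ transactions accepted by everyone.

## 5. Equilibrium Analysis

### 5.1. The game with unlimited block size

By Theorem 1(c), a user with delay cost $c>0$ has, as $b\to\infty$, the minimal cost
$$U(c)=\min_{0\le f\le v}\Big\{f+\frac c{A(f)}\Big\},$$
where $c/0=\infty$. Let $f(c)$ be the smallest minimizer, and let $W(c)=1/A(f(c))$ be its mean wait. By Theorem 1(b), miner $i$ earns $\alpha_ir_i(\theta)$ per arriving transaction, where
$$r_i(\theta)=\int f(c)W(c)\,\mathbf 1\{f(c)\ge\theta_i\}\,\varphi(c)\,\mathrm dc. \tag{2}$$

An *equilibrium* is a Nash equilibrium $\sigma=(\sigma_1,\dots,\sigma_n)$, possibly mixed, of the game with payoffs $r_i$. The floors are drawn independently, and users respond to the realized floors. The mean fee and the mean confirmation time are
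$$R=E\int f\varphi\,\mathrm dc,\qquad \bar T=E\int W\varphi\,\mathrm dc.$$

**Theorem 2.**

(a) *The payoffs $r_i$ are continuous, and an equilibrium exists.*

(b) *Fix $\lambda$ and the shares. For each large $b$, let users follow a fee rule, measurable in $(\theta,c)$, that is optimal in the queue with block size $b$ up to an error tending to zero uniformly. Then miner $i$'s revenue per transaction converges to $\alpha_ir_i$ uniformly in $\theta$. Every weak limit of miners' equilibria as $b\to\infty$ is an equilibrium of (2), and the mean fee and mean confirmation time converge with it.*

*Proof.* See Appendix A.2. ∎

The remaining theorems concern the game (2). Thus the block size is sent to infinity before any limit in the shares is taken.

### 5.2. Arbitrary hash shares

**Theorem 3.** *For any shares, the following hold.*

(a) *Every equilibrium has $R\ge M\sum_i\alpha_i^2$, where $M=\max_{0\le y\le v}y\bar F(y)>0$.*

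(b) *If $c_-=0$, then in every equilibrium, with positive probability, a positive fraction of transactions is rejected by some miner. In particular, $\bar T>1$.*

(c) *If $c_->0$, then in every equilibrium the fee paid is almost surely at least $\min(c_-,v)$.*

(d) *The profile $\theta_1=\dots=\theta_n=v$ is an equilibrium if and only if $\alpha v\le c_-$.*

*Proof.* See Appendix A.3. ∎

Part (b) shows that the exclusion conjectured in [1] requires neither congestion nor collusion.

### 5.3. Decentralized mining

**Theorem 4.** *Fix $\varphi$ and $v$. Take any sequence of games with $\alpha\log n\to0$, and any equilibrium of each. Then*
$$E\int|f(c)-R|\,\varphi(c)\,\mathrm dc\to0\qquad\text{and}\qquad\bar T\to1.$$
*Moreover, $R\to0$ if and only if $c_-=0$.*

*Proof.* See Appendix B. ∎

The condition holds, for example, for $n$ equal miners as $n\to\infty$. The equilibria need not be symmetric.

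**Remark:** The hard case in the proof is a market with two classes, like the one observed in [1]. Impatient users pay a substantial fee, and patient users pay almost nothing and are accepted by only part of the hash power. Accepting everything need not be profitable there, since it brings in almost no fees and makes the cheap class more attractive. We show that some miner gains by lowering its floor to a positive level of the order of its own share. The right level depends on the other miners' random floors, so we average over a grid of levels with geometrically increasing weights.

For $c_->0$, the bound in Theorem 3(c) cannot be raised in general, even for small miners.

**Theorem 5.** *Suppose that $0<c_-<v$ and $\varphi(c_-)=0$. For every $\tau\in[c_-,v]$, there is a sequence of games with $\alpha\to0$, with pure equilibria in which all fees converge to $\tau$.*

*Proof.* See Appendix C. ∎

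## 6. Numerical Examples

In the data of [1], on average 492.2 high-fee and 37.04 low-fee transactions arrive per block interval, and $b\approx1750$. The low-fee class waits 6.88 intervals. For illustration, attribute all of this wait to floors, so that $A\approx0.145$ for this class, and let $A=1$ for the high-fee class.

The load in (1) is then about 747, compared with 529 without floors. The queue becomes unstable when low-fee demand grows by a factor of about 4.9. Without floors, the factor would be about 34.

Next, take ten equal miners and unlimited blocks. If $c_->0$, the monopoly fee is an equilibrium whenever it is at most $10c_-$. If delay costs are uniform on $[0,c_+]$ and $v\ge c_+/2$, every equilibrium has $R\ge c_+/40$, and with positive probability the miners use different floors.

## 7. Conclusion

We analyzed miners with fixed hash shares who compete through fee floors. With unlimited blocks and delay costs as in Section 3.2, decentralization in the sense of Theorem 4 removes fees exactly when arbitrarily patient users are present. When they are present, any finite set of miners still excludes some of them with positive probability.

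The rate in Theorem 4 remains open, and Theorem 3(a) gives only a lower bound on it. Equilibria under heavy congestion, with entry of miners, or with floors that vary from block to block also remain to be studied.

## Appendix A. Proofs of Theorems 1–3

### A.1. Proof of Theorem 1

(a) Group fees by the set of miners that accept them. The numbers of pending transactions in the groups with positive arrival rate form an irreducible Markov chain. Let $N$ be their sum, and let $V$ be the sum of $1/A(f)$ over pending transactions.

A miner who accepts a fee accepts all higher fees. Hence a block removes a given transaction exactly when that transaction ranks among the top $b$ and the finder accepts it. Each of the top $b$ transactions therefore lowers $V$ at mean rate one, and the drift of $V$ is $\rho-\min(N,b)$.

If $\rho<b$, Foster's criterion gives positive recurrence. Conversely, suppose the chain is positive recurrent. The process $V$ minus its integrated drift is a martingale with bounded jumps and bounded jump rate, so it is $o(t)$ almost surely. Dividing by $t$ along returns to the empty state gives $\rho=E[\min(N,b)]$, which is less than $b$.

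(b) While the transaction ranks among the top $b$, miner $i$ confirms it at rate $\alpha_i\mathbf 1\{\theta_i\le f\}$. At other times no miner does.

(c) The first accepting block arrives after mean time $1/A(f)$, which gives the lower bound.

For the upper bound, let $b_0$ be the least integer above $\lambda/\min_i\alpha_i$. Thin the blocks of a miner with the lowest floor to rate $\min_i\alpha_i$. Consider a comparison queue with the same arrivals, served only by these blocks, in batches of at most $b_0$. It is stable, has a geometric stationary length, and dominates $N$ for every $b\ge b_0$.

After a tagged arrival, let $Y$ be the length of the comparison queue just before its next service, and let $Z$ be the time until it empties. Then $T(f)\le Z$ and $E[Z]<\infty$. If $Y\le b$, the first accepting block confirms the tagged transaction. We can therefore take $\varepsilon_b=E[Z;Y>b]$. ∎

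### A.2. Proof of Theorem 2

We can write
$$U(c)=\min_{S\ne\emptyset}\Big\{\max_{j\in S}\theta_j+\frac{c}{\sum_{j\in S}\alpha_j}\Big\},$$
where $S$ ranges over sets of miners. A minimizing set has the form $\{j:\theta_j\le f\}$, and distinct sets of this form give distinct slopes in $c$. So the minimizing set is unique for all but finitely many $c$.

Fix such a $c$ and let $\theta^k\to\theta$. If a fee $f^k$ is optimal up to $o(1)$ under $\theta^k$, then the set of miners accepting it eventually equals this unique set, and $f^k\to f(c)$. Also $W\le1/\min_i\alpha_i$. Bounded convergence shows that $r_i$, $\int f\varphi$ and $\int W\varphi$ are continuous in $\theta$.

A game with finitely many players, compact metric strategy sets and continuous payoffs has a mixed equilibrium [16]. This proves (a).

By Theorem 1(c), the fee rules in (b) are optimal up to $o(1)$ for the cost $f+c/A(f)$. The preceding argument and Theorem 1(b), (c) give convergence of revenues, mean fee and mean confirmation time along every convergent sequence of profiles. By compactness the convergence is uniform, so the equilibrium inequalities pass to weak limits. ∎

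By continuity, every point of the support of $\sigma_i$ is a best response. We will also use repeatedly that
$$\frac1a-\frac1{a'}\ge\alpha_i\qquad\text{if } a\ge0\text{ and }a+\alpha_i\le a'\le1. \tag{3}$$

### A.3. Proof of Theorem 3

(a) Let miner $i$ choose the floor $\alpha_iy$. By (3), users with $c>y$ prefer this fee to every lower one, whatever the other floors are. Thus miner $i$ can guarantee $r_i\ge\alpha_iy\bar F(y)$. The claim follows from $R=\sum_i\alpha_iE[r_i]$.

(b), (d) Suppose all floors equal $t$, and miner $i$ moves to $x<t$. The users who switch are those with $c(1/\alpha_i-1)\le t-x$. Each contributes $x/\alpha_i$ to $r_i$ in place of $t$. A profitable $x$ therefore exists exactly when $c_-<\alpha_it$. Taking $t=v$ proves (d).

Now let $c_-=0$. If the floors were almost surely equal, independence would make them a constant $t$. Part (a) excludes $t=0$, and the preceding deviation excludes $t>0$. So the floors differ with positive probability. Users with sufficiently small $c$ then pay the lowest floor and are rejected by some miner.

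(c) Let $t_0$ be the lowest point of all the supports, and let it belong to the support of $\sigma_i$. Fix $\theta_i=t_0$. Let $t\ge t_0$ be the essential infimum of the fee paid, over $c$ and the other floors.

Suppose that $t<\min(c_-,v)$. Let miner $i$ raise its floor to a value $x$ with
$$t<x<\min(c_-,v),\qquad x-t<\alpha_ic_-.$$
Users who paid at least $x$ do not change their choices.

Consider a user who paid $f\in[t,x)$ with wait $W$. By (3), every fee below $x$ now costs at least $U(c)+\alpha_ic$. The fee $x$ costs at most $U(c)+x-t$, which is less. The user therefore moves to a fee $f'\ge x$, whose wait $W'$ is unaffected by the deviation. Optimality of the old choice gives $f'-f\ge c(W-W')$. Since $W'\ge1$ and $f<c$,
$$f'W'-fW=(f'-f)W'-f(W-W')\ge(f'-f)(1-f/c)>0.$$
Such users occur with positive probability, so the deviation is profitable. This contradiction shows that $t\ge\min(c_-,v)$.

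Finally, take any realization of all the floors and lower $\theta_i$ to $t_0$. The cost of a fee $f\in[t_0,\theta_i)$ falls by $c\{1/A(f)-1/(A(f)+\alpha_i)\}$, and higher fees are unaffected. This reduction is nonincreasing in $f$, so no user's fee rises. Hence the fees in the original realization are also at least $t$, almost surely. ∎

## Appendix B. Proof of Theorem 4

For any floors, $U$ is concave and piecewise linear on $(0,\infty)$, with $U'=W$ almost everywhere and $f=U-cW$. The function $f$ is nondecreasing and $W$ is nonincreasing. We put
$$U(0)=U(0+),\qquad u=v+c_+,\qquad K=6u^2\max\varphi.$$
Since the fee $v$ has wait one,
$$cW(c)\le U(c)\le u\quad(c\le c_+),\qquad\int_0^{c_+}W\,\mathrm dc\le u. \tag{4}$$

### B.1. The effect of lowering one floor

Fix all floors except that of miner $i$, and let $i$ lower its floor from $t$ to $x\in[0,t)$. Plain symbols refer to the floor $t$, and symbols with a tilde to the floor $x$. Define
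$$\ell=\inf\{c:\tilde f(c)\ge x\},\qquad m=\inf\{c:f(c)\ge t\},\qquad h=\inf\{c:\tilde f(c)\ge t\},$$
with infima over all $c>0$ and $\inf\emptyset=\infty$. Note that $m$ is finite and does not depend on $x$. Put $\Delta=U-\tilde U\ge0$ and $D=\Delta(m)$.

Only fees in $[x,t)$ are affected, and they become faster. A user whose new fee lies outside $[x,t)$ therefore had the same fee and wait before. Hence $\ell\le m\le h$, and $\Delta=0$ on $(0,\ell)$. The change in $r_i$ is
$$\Gamma(x)=G-L,\qquad G=\int_\ell^m\tilde f\tilde W\varphi\,\mathrm dc,\qquad L=\int_m^h(fW-\tilde f\tilde W)\varphi\,\mathrm dc.$$
On $(m,h)$ we have
$$x\le\tilde f<t\le f,\qquad W\le1/A(t)\le\tilde W. \tag{5}$$
Write $h'=\min(h,c_+)$.

**Lemma 1.**

(a) *We have*
$$\Gamma(x)\ge G+\int_m^h\tilde f(\tilde W-W)\varphi\,\mathrm dc-\frac{K\alpha_i}{A(t)}.$$
*The first two terms are nonnegative. In particular, $\Gamma(x)\ge-K$.*

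(b) *If $\ell>0$ and $m<c_+$, then, with $\omega=\tilde W(m)$,*
$$G\ge\ell\,\omega D\min_{[\ell,m]}\varphi,\qquad L\le D\big\{(h'\omega-t)^++\omega(h'-m)\big\}\max_{[m,h']}\varphi.$$

(c) *We have $\ell\le x/\alpha_i$ and $D\ge\alpha_i(m-\ell)$.*

(d) *If $x<x'<t$, then $\ell(x)\le\ell(x')$ and $D(x')\ge D(x)-(x'-x)$.*

*Proof.* (a) We first show that
$$\Delta(c)\le2u\alpha_i\tilde W(c)\qquad(c\le c_+). \tag{6}$$
If $\alpha_i\tilde W\ge1/2$, this follows from $\Delta\le u$. Otherwise, the old wait for the fee $\tilde f$ is at most
$$\frac{\tilde W}{1-\alpha_i\tilde W}\le\tilde W+2\alpha_i\tilde W^2.$$
Then $\Delta\le2\alpha_ic\tilde W^2$, and (4) gives (6).

Almost everywhere, $f-\tilde f=\Delta-c\Delta'$. If $m<c_+$, integration by parts, (4) and (6) yield
$$\int_m^{h'}(f-\tilde f)\,\mathrm dc\le2\int_m^{h'}\Delta\,\mathrm dc+m\Delta(m)\le6u^2\alpha_i.$$
Now use $fW-\tilde f\tilde W=(f-\tilde f)W-\tilde f(\tilde W-W)$ and (5). If $m\ge c_+$, the integrals over $(m,h)$ vanish. The last assertion follows from $A(t)\ge\alpha_i$.

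(b) Take $c'<\ell<c<m$. After the deviation, user $c'$ weakly prefers its own fee to $\tilde f(c)$, and its wait is still $W(c')\ge W(c)$. Hence $\tilde f(c)\ge c'\{W(c)-\tilde W(c)\}$. Letting $c'\uparrow\ell$ gives $\tilde f\ge\ell\Delta'$ almost everywhere on $(\ell,m)$. Since $\Delta(\ell)=0$, we get $\int_\ell^m\tilde f\,\mathrm dc\ge\ell D$. The bound on $G$ follows because $\tilde W\ge\omega$ on this interval.

For $L$, use the identity
$$fW-\tilde f\tilde W=(\tilde W-W)(c\tilde W-f)+\tilde W\Delta.$$
On $(m,h')$ we have $\tilde W\le\omega$, $f\ge t$ and $\tilde W-W=-\Delta'\ge0$. Consequently $\Delta\le D$ there, and $\int_m^{h'}(\tilde W-W)\,\mathrm dc\le D$. This gives the bound.

(c) By (3), users with $c>x/\alpha_i$ prefer $x$ to every lower fee after the deviation. Thus $\ell\le x/\alpha_i$.

Next take $\ell<c'<c<m$, so that $f(c)<t$. If $f(c)\ge x$, then (3) gives $\Delta(c)\ge\alpha_ic$. If $f(c)<x$, this fee is unaffected, and (3) gives $\tilde W(c')\le W(c)-\alpha_i$. In that case
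$$\tilde U(c)\le\tilde U(c')+(c-c')\tilde W(c')\le f(c)+c'W(c)+(c-c')(W(c)-\alpha_i).$$
In both cases $\Delta(c)\ge\alpha_i(c-c')$. Let $c'\downarrow\ell$ and $c\uparrow m$.

(d) A user who pays less than $x$ under the floor $x$ makes the same choice under the floor $x'$. This gives the first inequality. A user who pays a fee in $[x,x')$ under the floor $x$ can pay $x'$ under the floor $x'$ and wait no longer. All other fees are unaffected, which gives the second inequality. ∎

### B.2. Passage to the limit

Index the games by $k$, and let $\nu_k=\sum_j\alpha_j\sigma_j$ be the expected distribution of floors. Let $\tau_k$ be the top of its support. It suffices to argue along subsequences, so we assume that $\nu_k\to\nu$ weakly and $\tau_k\to\tau$. Define
$$U_\nu(c)=\min_{0\le f\le v}\Big\{f+\frac{c}{\nu[0,f]}\Big\}.$$
Where this concave function is differentiable, its minimizer $f_\nu(c)$ is unique, is at most $\tau$, and has wait $U_\nu'(c)$.

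Put $\varepsilon=(\alpha\log n)^{1/4}$. For a given miner $i$, call the other floors *typical* if
$$\sup_f\Big|\sum_{j\ne i}\alpha_j\big(\mathbf 1\{\theta_j\le f\}-\sigma_j[0,f]\big)\Big|\le2\varepsilon.$$
Since $\sum_j\alpha_j^2\le\alpha$, Hoeffding's inequality [17] bounds the probability of a deviation larger than $\varepsilon$ at one point by $2e^{-2\varepsilon^2/\alpha}$. We apply it at the $O(1/\varepsilon)$ quantiles of spacing $\varepsilon$ and at their left limits. Using $\alpha\ge1/n$, we obtain
$$\Pr\{\text{not typical}\}=O(\varepsilon^{-1})\,n^{-2/\varepsilon^2}=o(1/n). \tag{7}$$

For typical floors, the distribution with distribution function $A$ converges weakly to $\nu$, whatever floor miner $i$ uses. It follows that $U(c)\to U_\nu(c)$ for each $c>0$. Indeed, a minimizing fee is accepted by a share of at least $c/(v+c)$. If two distributions are within Lévy distance $z$, a fee under one can be matched under the other by paying at most $z$ more and losing at most $z$ of this share.

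Since $W(c)$ is a supergradient of $U$, concavity now gives
$$W(c)\to U_\nu'(c),\qquad f(c)\to f_\nu(c) \tag{8}$$
wherever $U_\nu$ is differentiable. These limits, and all $o(1)$ terms below, are uniform over typical floors and over the floor of miner $i$.

We will prove the following.

**Claim.** *There is $\tau^*$ such that $U_\nu(c)=\tau^*+c$ on $(c_-,c_+)$. If $c_-=0$, then $\tau^*=0$.*

### B.3. Proof of the claim

If $\nu$ is concentrated at zero, take $\tau^*=0$. Assume from now on that it is not, so that $\tau>0$.

**Step 1: at most two fees are paid in the limit.** Choose a miner $i$ whose support contains $t=\tau_k$, and take $x=0$. Then $\ell=0$, and $A(t)=1$ almost surely. Equilibrium gives $E[\Gamma(0)]\le0$, so Lemma 1(a) yields
$$E\int_0^m\tilde f\varphi\,\mathrm dc\le K\alpha\to0.$$
If $0<f_\nu(c)<\tau$, then (8) shows that, for typical floors, eventually $c\le m$, and $\tilde f(c)\to f_\nu(c)>0$. By Fatou's lemma, such $c$ form a null set in $(c_-,c_+)$.

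Since $f_\nu$ is monotone, there is $c^*\in[c_-,c_+]$ such that
$$U_\nu(c)=\begin{cases}wc,&c_-<c<c^*,\\ \tau+c,&c^*<c<c_+.\end{cases} \tag{9}$$
Here $w=1/\nu\{0\}$, which is finite if $c^*>c_-$. We will show that $c^*=c_->0$, which proves the claim with $\tau^*=\tau$.

**Step 2: choice of a deviating miner.** Choose $s>0$ with $\nu\{s\}=0$ and $4\eta:=\nu(s,v]>0$. Let $I$ be the closed interval between the quantiles of $\nu_k$ of orders $1-3\eta$ and $1-\eta$. Then $\nu_k(I)\ge2\eta$, and $I\subset(s,v]$ for large $k$.

Miners with shares below $\eta/n$ hold at most $\eta$ in total. Hence some miner $i$ with $\alpha_i\ge\eta/n$ has a support point $t\in I$. We use this $i$ and this $t$ from now on. Equilibrium requires
$$E[\Gamma(x)]\le0\qquad(0\le x<t). \tag{10}$$
By (7) and Lemma 1(a), atypical floors contribute at least $-o(\alpha_i)$ to this expectation.

For typical floors and large $k$, we have $A(t)\ge\eta/2$. Also, every fee below $t$ is accepted by a share of at most $1-\eta/2$, even after the deviation. By (8) and (9), users in $(c_-,c^*)$ pay $o(1)$, and users in $(c^*,c_+)$ wait $1+o(1)$. Therefore
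$$m\ge c^*-o(1)\ \ \text{if }c^*>c_-,\qquad h'\le c^*+o(1). \tag{11}$$
With $K_1=2K/\eta$, Lemma 1(a) gives
$$\Gamma(x)\ge x\int_\ell^m\varphi\,\mathrm dc-K_1\alpha_i\ge-K_1\alpha_i. \tag{12}$$

**Step 3: $c^*>c_-$ is impossible.** Suppose $c^*>c_-$, and put $\kappa=\min(s,c^*)$. By continuity of $\varphi$ and $\varphi(c^*)>0$, we can choose $\delta\in(0,c^*-c_-)$ such that
$$(c^*-\delta)\varphi(c)\ge\Big(c^*-\frac\kappa{4w}\Big)\varphi(c^*)$$
for all $c\in[c_-,c_+]$ with $|c-c^*|\le\delta$. Choose an integer $J$ with
$$\frac{J\delta}4\int_{c^*-\delta}^{c^*-\delta/2}\varphi\,\mathrm dc\ge K_1+1.$$
Consider the deviations $x_j=j\delta\alpha_i/4$ for $j=0,\dots,J$. They lie below $t$ for large $k$. Put
$$\gamma=\min\Big\{1,\ \frac{\delta\kappa\varphi(c^*)}8,\ \frac\delta4\bar F\Big(\frac\delta4\Big)\Big\}>0.$$

We show that, for large $k$, each typical realization has an index $j^*$ with
$$\Gamma(x_{j^*})\ge\gamma\alpha_i,\qquad\Gamma(x_j)\ge0\quad(j>j^*). \tag{13}$$

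If $m\ge c_+$, then $L=0$. Lemma 1(c) gives $\Gamma(x)\ge x\bar F(x/\alpha_i)$, so $j^*=1$ works.

Let $m<c_+$. By (11), both $m$ and $h'$ equal $c^*+o(1)$. By (8) and monotonicity of $\tilde W$, we have $1\le\omega\le w+o(1)$. For any $x$ with $\ell(x)\ge c^*-\delta$, Lemma 1(b) gives
$$G\ge\{c^*\omega-\kappa/4-o(1)\}\varphi(c^*)D,\qquad L\le\{c^*\omega-\kappa+o(1)\}\varphi(c^*)D.$$
The second bound uses $(c^*\omega-t)^+\le c^*\omega-\kappa$. Hence
$$\ell(x)\ge c^*-\delta\quad\Longrightarrow\quad\Gamma(x)\ge\tfrac12\kappa\varphi(c^*)D(x)\ge0. \tag{14}$$

If $\ell(x_J)<c^*-\delta$, then (12) and the choice of $J$ give $\Gamma(x_J)\ge\alpha_i$, so $j^*=J$ works.

Otherwise, let $j^*$ be the first index with $\ell(x_{j^*})\ge c^*-\delta$. It is positive because $\ell(0)=0$. Lemma 1(c) gives $D(x_{j^*-1})\ge\alpha_i\delta/2$, and Lemma 1(d) then gives $D(x_{j^*})\ge\alpha_i\delta/4$. Since $\ell$ is nondecreasing, (14) applies to every $j\ge j^*$. This proves (13).

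The index $j^*$ depends on the realization, but one choice of weights works for all realizations. Put $\Lambda=1+2K_1/\gamma$. By (12) and (13), every typical realization satisfies
$$\sum_{j=0}^J\Lambda^j\Gamma(x_j)\ge\alpha_i\Lambda^{j^*}\Big(\gamma-\frac{K_1}{\Lambda-1}\Big)\ge\frac{\gamma\alpha_i}2.$$
The numbers $J$ and $\Lambda$ do not depend on $k$. Thus
$$\sum_{j=0}^J\Lambda^jE[\Gamma(x_j)]\ge(\gamma/2-o(1))\alpha_i,$$
which contradicts (10). We conclude that $c^*=c_-$.

**Step 4: $c^*=c_-=0$ is impossible.** In this case $U_\nu(c)=\tau+c$ for all small $c>0$. Hence $\nu[0,f]=0$ for every $f<\tau$.

Take $x=B\alpha_i$ with $B=(K_1+2)/(s\varphi(0))$. For typical floors, $A(x)=o(1)$, and $h=o(1)$ by (11).

Consider a user $c<\ell$, whose fee is accepted by a share $a\le A(x)$. This user does not prefer the fee $x$, which is accepted by a share of at least $a+\alpha_i$. Therefore $c/a\le x+c/(a+\alpha_i)$, that is, $c/a\le B(a+\alpha_i)$. It follows that
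$$\tilde U(\ell)\le x+B(A(x)+\alpha_i)=o(1).$$
This also holds if $\ell=0$, since $\tilde U(0)\le x$. On the other hand, $\tilde U(h)\ge t\ge s$. Using (5), we obtain
$$\int_\ell^m\tilde W\,\mathrm dc+\int_m^h(\tilde W-W)\,\mathrm dc\ge\tilde U(h)-\tilde U(\ell)-\frac{2h}\eta\ge s-o(1).$$
On $(\ell,h)$ we have $\tilde f\ge x$ and $\varphi=\varphi(0)+o(1)$. Lemma 1(a) now gives
$$\Gamma(x)\ge\{Bs\varphi(0)-K_1-o(1)\}\alpha_i\ge\alpha_i$$
for typical floors and large $k$. This contradicts (10) and proves the claim.

### B.4. Completion of the proof

By the claim, (7), (8) and bounded convergence, $E\int|f-\tau^*|\varphi\,\mathrm dc\to0$. Hence $R\to\tau^*$ and $E\int|f-R|\varphi\,\mathrm dc\to0$.

For the confirmation time,
$$0\le\int(W-1)\varphi\,\mathrm dc\le\{U(c_+)-U(c_-)-(c_+-c_-)\}\max\varphi.$$
The right side is bounded, and it tends to zero for typical floors. When $c_-=0$, this uses $\tau^*=0$ and $U(0)\ge0$. Thus $\bar T\to1$.

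Finally, if $c_-=0$, then $R\to\tau^*=0$. If $c_->0$, then $R\ge\min(c_-,v)$ by Theorem 3(c). ∎

## Appendix C. Proof of Theorem 5

It suffices to treat $c_-<\tau<v$, since the endpoints follow by a diagonal argument. Give miner 1 a small share $a$, and put $d=a/(1-a)$. The other $n-1$ miners have equal shares $\zeta\le a$ and floor $\tau$. Take $a$ so small that $\tau+c_+d<v$ and $c_-(1/a-1)>v$. The second condition ensures that a floor below $\tau$ set by a single miner is never paid.

**The large miner.** If miner 1 uses the floor $\tau+yd$ with $y\ge0$, the users with $c>y$ pay it, and
$$r_1=p(y):=(\tau+yd)\bar F(y).$$
A floor below $\tau$ earns $p(0)$. Let $y$ maximize $p$, so that $\tau+yd$ is a best response.

The function $p$ increases on $[0,c_-]$, and $p'(c_-)=d>0$ because $\varphi(c_-)=0$. Hence $y\in(c_-,c_+)$. The inequality $p(y)\ge p(c_-)$ reads
$$(\tau+yd)F(y)\le(y-c_-)d.$$
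As $a\to0$, this gives $y\to c_-$ and $F(y)=o(d)$. The condition $p'(y)=0$ gives $\varphi(y)\sim d/\tau$. For every sufficiently small $a$, therefore,
$$(1+d)F(y)<\varphi(y)(\tau-y). \tag{15}$$
Fix such an $a$.

**The small miners.** Define
$$g(e)=(\tau+e)(1+d)F(y-e/d)+(\tau+yd)\bar F(y-e/d).$$
A small miner's payoff is $g(0)=\tau(1+d)F(y)+p(y)$, which exceeds $p(y)$. Lowering its floor changes nothing.

Suppose it raises its floor to $\tau+e$ with $e<yd$. Users with $c<y-e/d$ do not pay $\tau+yd$, and users with $c>y-e/d$ do not pay $\tau+e$. Its payoff is therefore at most $g(e)$. By (15),
$$g'(0)=(1+d)F(y)-\varphi(y)(\tau-y)<0.$$
So there is $e_0\in(0,yd)$, independent of $\zeta$, such that no $e\le e_0$ is profitable.

Now let $e>e_0$ and $\zeta\to0$. The wait for the fee $\tau$ is $1+d+O(\zeta)$. If $e<yd$, the fee $\tau+e$ shortens this wait by only $O(\zeta)$, so nobody pays it. Thus, for every $e>e_0$, the deviator earns only from users who pay the highest floor.

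Comparison with the fee $\tau$ shows that these users have $c\ge y-O(\zeta)$. Comparison with the fee $\tau+yd$ shows that they pay at most $\tau+yd+O(\zeta)$. The deviator's payoff is at most $p(y)+O(\zeta)$, uniformly in $e$, and this is below $g(0)$ for small $\zeta$.

The profile is therefore a pure equilibrium for all sufficiently large $n$. Its two fees, $\tau$ and $\tau+yd$, converge to $\tau$ as $a\to0$. ∎
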